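# A statistical–computational gap for median estimation in the functional linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviation methods estimate a conditional median, and convolution smoothing makes them fast. This paper asks whether fast computation has a statistical price. We study the functional linear model with a Gaussian predictor, eigenvalues of order $j^{-a}$ with $a>1$, and slope coefficients of order at most $j^{-b}$ with $b>1/2$. The errors are independent of the predictor. Their density is bounded, bounded below near the median, and Hölder of order $s-1\in[0,1]$. The targets are the intercept, which is the conditional median at the mean curve, and the distribution function of the response at that curve. With $\nu=a+2b-1$, we prove that their minimax rate is
$$n^{-1/2}+n^{-s\nu/(2+\nu\min\{2s-1,\,2\})}$$
up to logarithmic factors. In particular, if $\nu>2$, a new reflection estimator is root-$n$ consistent without any continuity of the density. Assuming that the continuous learning with errors problem is hard, no polynomial-time estimator improves by a power of $n$ on
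$$n^{-1/2}+n^{-s\nu/(2+2\nu)},$$
and a smoothed least absolute deviation procedure attains this rate. The two rates differ exactly when $s<\min\{3/2,1+1/\nu\}$. With $m=n^\mu$ Gaussian covariates, $0<\mu<1$, and $s=1$, the corresponding rates are $n^{-1/2}+(m/n)^{3/4}$ and $(m/n)^{1/2}$.

**Mathematics Subject Classification (2020).** 62G05, 62C20, 62R10, 68Q17

**Keywords.** Convolution smoothing, functional principal component analysis, least absolute deviation, minimax rate, residual empirical process, continuous learning with errors

## 1. Introduction

The functional linear model (FLM) relates a scalar response to a random curve through an intercept and a slope function. For mean regression, optimal rates based on functional principal component analysis (FPCA) were found in [1, 2]. Kato [3] obtained the optimal global rates for quantile regression, which includes least absolute deviation (LAD) estimation. He, Yu, Shi and Xuan [4] combined FPCA with the convolution smoothing of [5, 6]. Their smoothed LAD (SLAD) estimator is meant to be robust, accurate and cheap to compute.

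The analysis in [4] sets the intercept to zero, on the ground that it can be recovered from the residuals once the slope is known. When the errors are independent of the curve, however, the intercept is the only part of the model that distinguishes the median from any other quantile. Its recovery is also delicate. For a Gaussian predictor, the law of a new residual is the error law convolved with a Gaussian kernel whose bandwidth is the prediction error of the slope. The residuals are therefore smoothed even when the loss is not.

Earlier work controls this effect through smoothness of the error density. With $m$ covariates, Welsh [7] and He and Shao [8] proved asymptotic normality of regression quantiles when $m^3/n\to0$, up to logarithms. For the smoothed estimator, [6] needs about $m^{8/3}/n\to0$. Mammen [9] identified a bias of order $m/n$ in the residual empirical process; see also [10]. In nonparametric regression, [11] ties the required Hölder exponent of the density to the smoothness of the regression function. El Karoui and Purdom [12] used the convolution structure to deconvolve residuals. These papers analyze particular estimators, often under more general designs than ours. They do not determine what the best estimator can do, or what the best fast estimator can do.

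We answer both questions for Gaussian predictors, under Conditions 2.1–2.3 below. Let the error density be Hölder of order $s-1\in[0,1]$, where $s=1$ requires only boundedness, and let $\nu=a+2b-1$. Define
$$\kappa_{\rm stat}=\min\Big\{\frac12,\ \frac{s\nu}{2+\nu\min(2s-1,2)}\Big\},\qquad \kappa_{\rm comp}=\min\Big\{\frac12,\ \frac{s\nu}{2+2\nu}\Big\}.\tag{1.1}$$
There are three main conclusions.

(i) The minimax error for the intercept is $n^{-\kappa_{\rm stat}}$ up to logarithmic factors. If $\nu>2$, a bounded density suffices to reproduce the empirical distribution function of the unobserved variables $\alpha+\epsilon_i$ within $o_p(n^{-1/2})$.

(ii) A SLAD procedure attains $n^{-\kappa_{\rm comp}}$. If the continuous learning with errors (CLWE) problem [13] is hard, no polynomial-time estimator has a larger exponent.

(iii) With $m=n^\mu$ Gaussian covariates and $s\le3/2$, root-$n$ estimation of the intercept is possible for $\mu<1/3$ and impossible for $\mu>1/3$. Under heteroscedastic errors, the computational barrier also applies to the first slope coefficient.

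For example, take $s=1$ and the range $b>1+a/2$ used in [2–4]. The best squared error for the intercept is then of order $1/n$. Under the CLWE assumption, the best polynomial-time exponent is that of $n^{-(a+2b-1)/(a+2b)}$, the rate for predicting with the entire slope function. The gap concerns rough densities. Under the stronger smoothness assumed in [4], both exponents equal $1/2$.

Computational barriers in robust regression have been studied for the whole coefficient vector, under response contamination [14] and unequal variances [15]. CLWE has been used to prove hardness for periodic neurons [16] and sparse regression [17]. To our knowledge, neither the minimax rate in (i) nor a gap of the kind in (ii) was known. Our reduction uses a Gaussian splitting idea of Brakerski and Döttling [18]. Our minimax lower bound uses high-frequency perturbations, as in deconvolution [19].

Section 2 constructs the estimators and proves the minimax rate. Section 3 gives the algorithmic lower bound. Section 4 treats many covariates and heteroscedastic errors, and Section 5 discusses what remains open.

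## 2. Methodology and main conclusions

We first define a SLAD estimator and a refinement of it, and then determine the minimax rate.

### 2.1. Methodology

We observe $n$ independent copies of $(X,Y)$, where
$$Y=\alpha+\int_0^1X(t)\beta(t)\,dt+\epsilon .\tag{2.1}$$
The error has distribution function $F$ and median zero. The curve $X$ is centered, and its covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and an orthonormal basis of eigenfunctions $\phi_j$. Write $\gamma_j=\langle\beta,\phi_j\rangle$. The targets are $\alpha$ and $H(t)=F(t-\alpha)$.

Throughout, $\ell=\log n$, and $\zeta$ is a standard normal variable independent of everything else, with density $\varphi$ and distribution function $\Phi$. We take three disjoint subsamples $I_1,I_2,I_3$ of size $N=\lfloor n/3\rfloor$.

Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenpairs of $\hat\Sigma=N^{-1}\sum_{i\in I_1}X_i\otimes X_i$, and put
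$$Z_j=\hat\lambda_j^{-1/2}\langle X,\hat\phi_j\rangle,\qquad \theta_j=\hat\lambda_j^{1/2}\langle\beta,\hat\phi_j\rangle .$$
For a cutoff $k$, model (2.1) becomes
$$Y=\alpha+\sum_{j\le k}\theta_jZ_j+R_k+\epsilon,\tag{2.2}$$
where $R_k$ is the truncation remainder. If $\Sigma$ is known, we use its true eigenpairs instead.

**The SLAD estimator.** With the Gaussian kernel, the smoothed loss is $L_h(u)=\mathrm E|u-h\zeta|$. Its derivatives are $L_h'(u)=2\Phi(u/h)-1$ and $L_h''(u)=2\varphi(u/h)/h$. Given a cutoff $m$, set $h=\sqrt{m/n}$ and $V=(1,Z_1,\dots,Z_m)^\top$. Label the observations in $I_2$ by $1,\dots,N$ and compute
$$v_0=0,\qquad v_i=\Pi\Big(v_{i-1}+\frac{L_h'(Y_i-V_i^\top v_{i-1})}{c_1(i+1)}\,V_i\Big).\tag{2.3}$$
Here $\Pi$ is the projection onto the centered ball of radius $B$. The constants $B$ and $1/c_1$ are large and depend only on the model class. Let $\tilde\theta$ consist of the last $m$ coordinates of $v_N$, extended by zeros when needed.

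For a coefficient vector $v$, define the residual distribution function
$$\mathbb H(t;v)=\frac1N\sum_{i\in I_3}\mathbf 1\{Y_i-Z_i^\top v\le t\},$$
where $Z_i$ is the score vector of $X_i$, of the same length as $v$. The SLAD estimator uses $m=\lceil n^{1/(\nu+1)}\rceil$ and is
$$\tilde H=\mathbb H(\cdot\,;\tilde\theta),\qquad \tilde\alpha=\inf\{t:\tilde H(t)\ge1/2\}.$$
Once the scores are available, it costs $O(nm)$ operations.

**The reflection estimator.** This estimator is defined for $s\le3/2$. Put $q=\min(\nu,3)$ and compute $\tilde\theta$ with $m=\lceil n^{1/(q+1)}\rceil$. Let $k_l=2^lm$, and let $l_*\ge0$ be the smallest integer for which
$$M:=k_{l_*}\ge n^{2/(2+(2s-1)q)}.$$
For $u\in\mathbb R^M$, let $u^{(0)}$ be its first $m$ coordinates and $u^{(l)}$ its coordinates in $(k_{l-1},k_l]$. Set
$$r_l=2^{-lq/2}\sqrt{m/n},\qquad \mathcal U=\{u\in\mathbb R^M:\|u^{(l)}\|\le r_l,\ 0\le l\le l_*\}.$$
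Define
$$S(v)=\sup_{t\in\mathbb R}\ \sup_{u\in\ell^2\mathcal U}\big|\mathbb H(t;v+u)-\mathbb H(t;v-u)\big|,\qquad \hat\theta\in\mathop{\rm argmin}_{v\in\tilde\theta+\ell\,\mathcal U}S(v).\tag{2.4}$$
The minimum is attained because $S$ takes finitely many values, and we fix a measurable minimizer. The reflection estimator is $\hat H=\mathbb H(\cdot\,;\hat\theta)$, with median $\hat\alpha$.

Criterion (2.4) uses the symmetry of the predictor, and the errors may be skewed. We will show that either $\hat\theta$ is very close to the truth, or the smoothing caused by its error has little effect on $H$.

### 2.2. Main conclusions

Fix $a>1$, $b>1/2$, $s\in[1,2]$ and $A\ge100$. Then $\nu=a+2b-1>1$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**Condition 2.1.** The error is independent of $X$, and $F(0)=1/2$. Its density satisfies $f\le A$ on $\mathbb R$, $f\ge1/A$ on $[-1,1]$, and $|f(x)-f(y)|\le A|x-y|^{s-1}$ for $x\neq y$.

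**Condition 2.2.** The predictor is a centered Gaussian element of $L^2[0,1]$, and $A^{-1}j^{-a}\le\lambda_j\le Aj^{-a}$.

**Condition 2.3.** $|\alpha|\le A$ and $|\gamma_j|\le Aj^{-b}$.

**Remark 2.1.** For $s=1$, the last part of Condition 2.1 follows from $f\le A$. No error moments and no eigenvalue spacings are assumed. The upper bounds allow an unknown covariance, and the lower bounds hold even if it is known.

The letters $c,C$ denote positive constants depending only on the model class. The norm $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm. All $O_p$ and $o_p$ statements are uniform over the class, and $n$ is assumed large. Let $H_N$ be the empirical distribution function of $\alpha+\epsilon_i$, $i\in I_3$.

Condition 2.1 gives $|F(t+x)-F(t)-xf(t)|\le A|x|^s$. Hence
$$\sup_t|\mathrm EH(t+\rho\zeta)-H(t)|\le A\rho^s\qquad(\rho\ge0).\tag{2.5}$$
The lower bound on $f$ shows that, for any function $\check H$ with $\|\check H-H\|_\infty<1/A$,
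$$\big|\inf\{t:\check H(t)\ge1/2\}-\alpha\big|\le A\|\check H-H\|_\infty .\tag{2.6}$$

The first two lemmas use standard arguments. Related bounds for principal component regression appear in [20].

**Lemma 2.2.** *Under Conditions 2.2 and 2.3, with probability at least $1-C/n$, the following statements hold conditionally on $I_1$, for all $\ell\le k\le n^{3/4}$. The covariance matrix of $(Z_1,\dots,Z_k)$ has its eigenvalues in $[1/2,2]$, $\sum_j\theta_j^2\le C$, and*
$$\mathrm ER_k^2+\sum_{j>k}\theta_j^2\le C\{k^{-\nu}+(nk)^{-1}\}.$$

**Proof.** Put $\Sigma_k=\Sigma+k^{-a}I$ and $\Delta_k=\Sigma_k^{-1/2}(\hat\Sigma-\Sigma)\Sigma_k^{-1/2}$. We use the following result of [21]. If a Gaussian covariance has norm at most one and trace at most $t\in[1,N]$, then its sample version is within $C\sqrt{t/N}$ in operator norm, with probability at least $1-e^{-t}$.

Since $\sum_j\lambda_j/(\lambda_j+k^{-a})\le Ck$, a union bound gives $\|\Delta_k\|\le C\sqrt{k/n}$ for all the stated $k$, with probability at least $1-C/n$. On this event,
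$$\pm(\hat\Sigma-\Sigma)\preceq Cn^{-1/8}\Sigma_k .\tag{2.7}$$
The min–max principle gives $\hat\lambda_j\asymp j^{-a}$ for $j\le k+1$. Thus $k^{-a}\|x\|^2\le C\langle x,\hat\Sigma x\rangle$ on the span of $\hat\phi_1,\dots,\hat\phi_k$, and (2.7) proves the claim about the covariance matrix. Also, $\sum_j\theta_j^2\le\hat\lambda_1\|\beta\|^2\le C$.

Let $Q$ project onto the orthogonal complement of that span. By (2.7), $\Sigma_k\preceq2(\hat\Sigma+k^{-a}I)$, so $\|\Sigma_k^{1/2}Q\|\le Ck^{-a/2}$. Both quantities in the last claim are therefore at most $Ck^{-a}\|Q\beta\|^2$.

For $J=1,2,4,\dots$, let $P_J$ project onto the span of $\{\phi_j:J\le j<2J\}$. Then $\|P_J\beta\|\le CJ^{1/2-b}$. If $J\le ck$ with $c$ small, then $\lambda_{2J}\ge2\hat\lambda_{k+1}$. The identity
$$QP_J=\big\{Q\hat\Sigma\,QP_J-Q\Sigma_k^{1/2}\Delta_k\Sigma_k^{1/2}P_J\big\}\Sigma^{-1}P_J$$
then gives
$$\|QP_J\|\le\tfrac12\|QP_J\|+C(J/k)^{a/2}\sqrt{k/n}.$$
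The blocks with $J>ck$ contribute at most $Ck^{1/2-b}$ to $\|Q\beta\|$. Consequently
$$\|Q\beta\|\le Ck^{1/2-b}+C\sqrt{k/n}\,(k^{-a/2}+k^{1/2-b})\log k\le C(k^{1/2-b}+n^{-1/2}).$$
Since $a>1$, the last claim follows. □

**Lemma 2.3.** *Suppose that $Y=V^\top v^*+R+\epsilon$, where $V=(1,Z^\top)^\top$ and $(Z,R)$ is a function of $X$. Let $Z\sim N(0,\Gamma)$ in $\mathbb R^m$, with $A^{-1}I\preceq\Gamma\preceq AI$, and let $\|v^*\|\le B$. Suppose that the conditional law of $\epsilon$ given $X$ satisfies the median and density requirements of Condition 2.1. Then recursion (2.3) satisfies*
$$\mathrm E\|v_N-v^*\|^2\le C(m/n+\mathrm ER^2).$$

**Proof.** Fix $\delta$ with $\|\delta\|\le2B$, and put $W=V^\top\delta$. This variable is normal, with $\mathrm EW^2\asymp\|\delta\|^2$. Integrating over $\epsilon$ gives
$$\begin{aligned}-\mathrm E[WL_h'(\epsilon+R-W)]&=\mathrm E\big[W\{2F(W-R+h\zeta\mid X)-1\}\big]\\&\ge\frac2A\,\mathrm E\min(W^2,|W|)-2A\,\mathrm E\big[|W|(|R|+h)\big].\end{aligned}$$
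By the Paley–Zygmund inequality, the first term is at least $c\|\delta\|^2$. The whole expression is thus at least $c_1\|\delta\|^2-C(\mathrm ER^2+h^2)$ for a constant $c_1>0$, which we use in (2.3).

We finish with the usual stochastic approximation argument [22]. Put $d_i=\mathrm E\|v_i-v^*\|^2$. The projection is nonexpansive, $|L_h'|\le1$, and $\mathrm E\|V\|^2\le Cm$. Hence
$$d_i\le\frac{i-1}{i+1}\,d_{i-1}+\frac{C(\mathrm ER^2+h^2)}{i+1}+\frac{Cm}{(i+1)^2}.$$
Multiply by $i(i+1)$, sum over $i\le N$, and use $h^2=m/n$. □

The next lemma is the main step of the upper bound.

**Lemma 2.4.** *Suppose that the observations in $I_3$ are i.i.d. and satisfy $Y_i=Z_i^\top\theta^*+e_i$. Let $Z_i\sim N(0,\Gamma)$ in $\mathbb R^M$, with $A^{-1}I\preceq\Gamma\preceq AI$. Let $e_i$ be independent of $Z_i$, with density at most $A$. There is a random variable $\eta\geq0$ with*
$$\mathrm E\eta\le C\ell^{3/2}\sum_{l=0}^{l_*}\Big(\sqrt{r_lk_l/n}+k_l/n\Big)\tag{2.8}$$
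*such that $\theta^*-\tilde\theta\in\ell\,\mathcal U$ implies $\|\mathbb H(\cdot\,;\hat\theta)-\mathbb H(\cdot\,;\theta^*)\|_\infty\le9\eta$.*

**Proof.** Write $|u|_\Gamma^2=u^\top\Gamma u$ and $G(t,\rho)=P(e_1\le t+\rho\zeta)$. Then $\mathrm E\,\mathbb H(t;\theta^*+u)=G(t,|u|_\Gamma)$. Define
$$\eta=\sup_{t}\ \sup_{u\in2\ell^2\mathcal U}\big|\mathbb H(t;\theta^*+u)-\mathbb H(t;\theta^*)-G(t,|u|_\Gamma)+G(t,0)\big|.$$

We use the maximal inequality for VC-type classes [23, Corollary 5.1]. If every $g$ in a class is a difference of two half-space indicators on $\mathbb R^k$ and $\mathrm Eg^2\le\sigma^2$, then
$$\mathrm E\sup_g|(P_N-P)g|\le C\big(\sigma\sqrt{k\ell/n}+k\ell/n\big),\tag{2.9}$$
where $P_N$ is the empirical measure.

Pass from $\mathbf 1\{e\le t\}$ to $\mathbf 1\{e\le t+Z^\top u\}$ by adding the blocks of $u$ one at a time. The $l$th increment is a difference of two half-space indicators on $\mathbb R^{k_l+1}$. Its second moment is at most $A\,\mathrm E|Z^{(l)\top}u^{(l)}|\le C\ell^2r_l$. Summing (2.9) over $l$ proves (2.8).

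Now assume that $\theta^*-\tilde\theta\in\ell\,\mathcal U$. Since $|u|_\Gamma=|-u|_\Gamma$, we have $S(\theta^*)\le2\eta$, and therefore $S(\hat\theta)\le2\eta$. Put $w=\hat\theta-\theta^*\in2\ell\,\mathcal U$ and $D=|w|_\Gamma$. For every $t$ and every $u\in\ell^2\mathcal U$,
$$\big|G(t,|w+u|_\Gamma)-G(t,|w-u|_\Gamma)\big|\le4\eta .\tag{2.10}$$
The choice $u=w$ gives
$$|G(t,2D)-G(t,0)|\le4\eta .$$

Next choose $z$, supported on the first two coordinates, with $|z|_\Gamma=1$ and $z^\top\Gamma w=0$. Take
$$u=-\tfrac34w+\tfrac{\sqrt{15}}4Dz .$$
Because $D\le C\ell\sum_lr_l\le C\ell r_0$, this vector lies in $C\ell\,\mathcal U\subset\ell^2\mathcal U$. It satisfies $|w+u|_\Gamma=D$ and $|w-u|_\Gamma=2D$. So (2.10) gives
$$|G(t,D)-G(t,2D)|\le4\eta .$$
Together, these bounds give $|G(t,D)-G(t,0)|\le8\eta$. One more use of the definition of $\eta$ completes the proof. □

**Theorem 2.5.** *Assume Conditions 2.1–2.3.*

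*(1) The SLAD estimator satisfies $\|\tilde H-H\|_\infty+|\tilde\alpha-\alpha|=O_p(n^{-\kappa_{\rm comp}})$.*

*(2) If $s\le3/2$ and $\nu\le2$, then $\|\hat H-H\|_\infty+|\hat\alpha-\alpha|=O_p(\ell^{5/2}n^{-\kappa_{\rm stat}})$.*

*(3) If $s\le3/2$ and $\nu>2$, then $\|\hat H-H_N\|_\infty=o_p(n^{-1/2})$. Consequently $\|\hat H-H\|_\infty+|\hat\alpha-\alpha|=O_p(n^{-1/2})$.*

**Proof.** Condition on $I_1$ and work on the event of Lemma 2.2. By (2.6), it suffices to treat the distribution functions.

For (1), Lemmas 2.2 and 2.3 show that, given $I_1$ and $I_2$, the variable $\langle X,\beta\rangle-Z^\top\tilde\theta$ is centered normal with standard deviation $\rho=O_p(n^{-\nu/(2\nu+2)})$. The residuals in $I_3$ are then i.i.d. with distribution function $\mathrm EH(\cdot+\rho\zeta)$. Apply (2.5) and the Dvoretzky–Kiefer–Wolfowitz inequality.

For (2) and (3), note that $M\le Cn^{2/(2+q)}$ and $1<q\le3$. Hence $M\le n^{3/4}$, and $(nk)^{-1}\le Ck^{-q}$ for $k\le M$. The bound in Lemma 2.2 is therefore at most $Ck^{-q}$ for $m\le k\le M$.

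Put $\tau=M^{-q/2}$. Regressing the Gaussian variable $R_M$ on $Z=(Z_1,\dots,Z_M)^\top$ gives
$$Y=Z^\top\theta^*+e,\qquad e=\alpha+\epsilon+R^*.$$
Here $R^*$ is centered normal and independent of $(Z,\epsilon)$. Its standard deviation and $\|\theta^*-(\theta_j)_{j\le M}\|$ are both at most $C\tau$.

We have $r_l\asymp k_l^{-q/2}$. Block $0$ of $\theta^*-\tilde\theta$ has norm $O_p(r_0)$ by Lemma 2.3, and block $l\ge1$ has norm at most $Cr_l$ by Lemma 2.2. Thus $\theta^*-\tilde\theta\in\ell\,\mathcal U$ with probability tending to one, and Lemma 2.4 applies.

The sum in (2.8) has $O(\ell)$ terms, and $r_lk_l$ is monotone in $l$. Moreover,
$$\sqrt{r_0k_0/n}\asymp n^{-3q/(4q+4)},\qquad M/n\asymp\tau^{2s-1}\le\tau^s,\qquad \sqrt{r_{l_*}M/n}\asymp\tau^s .$$
By (2.5), and by (2.9) applied to the pair $(\epsilon,R^*)$,
$$\|\mathbb H(\cdot\,;\theta^*)-H_N\|_\infty=O_p\big(\tau^s+\sqrt{\tau\ell/n}+\ell/n\big).$$
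Combining these bounds yields
$$\|\hat H-H_N\|_\infty=O_p\Big(\ell^{5/2}\big\{n^{-sq/(2+(2s-1)q)}+n^{-3q/(4q+4)}\big\}\Big).$$
If $\nu>2$, then $q>2$ and both exponents exceed $1/2$. If $\nu\le2$, then $q=\nu$, and the first exponent is the smaller one and equals $\kappa_{\rm stat}$. Finally, $\|H_N-H\|_\infty=O_p(n^{-1/2})$. □

For the lower bound, we move the median by a perturbation that disappears when the errors are smoothed by the uncertainty in the slope.

**Lemma 2.6.** *Let $\ell^2\le M\le n$ and $0<\tau\le\sqrt{M/n}$. Consider $n$ observations from $Y=\alpha+Z^\top\theta+\epsilon$, where $Z\sim N(0,I_M)$, $|\alpha|\le1$, $\max_j|\theta_j|\le\tau/\sqrt M$, and Condition 2.1 holds. For every estimator $\check\alpha$, one of these laws satisfies*
$$P\Big(|\check\alpha-\alpha|\ge c\,\ell^{-1}\min\big\{\tau^s,\sqrt{\tau M/n}\big\}\Big)\ge\frac12-\frac Cn .$$

**Proof.** *Step 1: two laws for $\alpha+\epsilon$.* Let $F_0$ and $f_0$ be the standard Cauchy distribution function and density. Fix a real, even Schwartz function $\Psi$ with $\Psi(0)=1$ whose Fourier transform vanishes on $[-1,1]$. For a width $w\in(0,1]$ chosen in Step 3 and a small constant $c_0$, put
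$$d=c_0\min\{w^s,\sqrt{wM/n}\},\qquad F_1=F_0+d\,\Psi(\cdot/w),\qquad \psi=\frac dw\,\Psi'(\cdot/w).$$
Then $|\psi|\le f_0/2$, and the Hölder seminorm of $\psi$ of order $s-1$ is at most $Cd/w^s\le1$. So $F_1$ is a distribution function with density $f_1=f_0+\psi\le1/2$.

Since $F_1(0)=1/2+d$, its median $\alpha_1$ satisfies $2d\le|\alpha_1|\le1$. After centering at their medians, both laws satisfy Condition 2.1.

Let $\theta$ be uniform on $[-\tau/\sqrt M,\tau/\sqrt M]^M$. Let $P_i$ be the marginal law of the sample when the first $i$ values of $Y-Z^\top\theta$ have density $f_1$ and the others have density $f_0$. The intercept is $0$ under $P_0$ and $\alpha_1$ under $P_n$. We will show that
$$\mathrm{TV}(P_{i-1},P_i)\le Cn^{-2}.\tag{2.11}$$

*Step 2: the posterior of the slope stays spread out.* Let $\mathcal D$ be the sample without observation $i$. The pair $(\theta,\mathcal D)$ has the same law in the two experiments. Given $\mathcal D$, draw $\theta'$ from the posterior, conditionally independently of $\theta$.

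The $\chi^2$ divergence of $f_0(\cdot-x)$ from $f_0$ equals $x^2/2$. Hence, for every $\theta$ in the cube and $j=0,1$,
$$\begin{aligned}\mathrm E_Z\!\int\frac{\{f_j(y-Z^\top\theta)-f_0(y)\}^2}{f_0(y)}\,dy&\le\tau^2+2\pi\,\mathrm E_Z\!\int\psi(y)^2\{1+(y+Z^\top\theta)^2\}\,dy\\&\le\tau^2+Cd^2/w\le C_1M/n,\end{aligned}$$
where $C_1$ does not depend on $w$.

Define a reference law $\mathbb Q$ as follows. The vector $\theta$ has the same prior. The data $\mathcal D$ are independent of $\theta$ and consist of i.i.d. draws from $N(0,I_M)\otimes f_0$. The vector $\theta'$ is generated from $\mathcal D$ by the same kernel as before. The likelihood ratio of the true law of $(\theta,\mathcal D,\theta')$ to $\mathbb Q$ has second moment at most $e^{C_1M}$.

A ball of radius $\rho$ has volume at most $(2\pi e/M)^{M/2}\rho^M$, so its prior mass is at most $(3\rho/\tau)^M$. Take $\rho=e^{-C_1-2}\tau/3$. The Cauchy–Schwarz inequality gives
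$$P(\|\theta-\theta'\|\le\rho)\le\{e^{C_1M}(3\rho/\tau)^M\}^{1/2}=e^{-M}.\tag{2.12}$$

*Step 3: replacing one observation.* Given $(\mathcal D,Z_i)$, the two conditional densities of $Y_i$ differ by
$$g(y)=\mathrm E[\psi(y-Z_i^\top\theta)\mid\mathcal D,Z_i].$$
The vector $Z_i$ is independent of $(\theta,\theta',\mathcal D)$, and $\hat\psi$ vanishes on $[-1/w,1/w]$. Plancherel's identity therefore gives
$$\mathrm E\!\int g^2=\frac1{2\pi}\int|\hat\psi(\omega)|^2\,\mathrm Ee^{-\omega^2\|\theta-\theta'\|^2/2}\,d\omega\le\|\psi\|^2\big(e^{-\rho^2/(2w^2)}+e^{-M}\big).$$
Choose $w=\rho/(4\sqrt\ell)$. Since $\|\psi\|^2\le C$ and $M\ge\ell^2$, the right side is at most $Cn^{-8}$.

Also, $\mathrm E\int|y||g(y)|\,dy\le C$. Splitting the integral at $|y|=n^2$ gives
$$\mathrm E\!\int|g|\le C(n\cdot n^{-4}+n^{-2}),$$
which proves (2.11).

Thus $\mathrm{TV}(P_0,P_n)\le C/n$, while the two intercepts differ by at least $2d$. Under one of the two mixtures, the estimator errs by at least $d$ with probability at least $1/2-C/n$. The same is then true for some fixed $\theta$. Since $w\asymp\tau/\sqrt\ell$ and $s\le2$, the lemma follows. □

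**Theorem 2.7.** *There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{P\in\mathcal P}P\big(|\check\alpha-\alpha|\ge c\,\ell^{-1}n^{-\kappa_{\rm stat}}\big)\ge\frac12 .$$
*The same bound holds for estimating $H$ in the supremum norm. Both bounds remain true if the covariance is fixed and known.*

**Proof.** First take $\beta=0$, Cauchy errors, and $\alpha\in\{0,2n^{-1/2}/\ell\}$. The $\chi^2$ divergence between the two sample laws tends to zero. This gives the bound with exponent $1/2$.

Next take
$$M=\big\lceil n^{2/(2+\nu\min(2s-1,2))}\big\rceil,\qquad \tau=M^{-\nu/2}.$$
Since $M\ge n^{1/(\nu+1)}$, we have $\tau^2\le M/n$. Apply Lemma 2.6 to the first $M$ true standardized scores, with $\gamma_j=\lambda_j^{-1/2}\theta_j$ for $j\le M$ and $\gamma_j=0$ otherwise. The bound $|\theta_j|\le M^{-(a+2b)/2}$ implies Condition 2.3, and the remaining scores carry no information.

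Finally, $M/n\asymp\tau^{\min(2s-1,2)}$, so $\sqrt{\tau M/n}\ge c\tau^s$. The lemma gives the lower bound $c\tau^s/\ell$, which supplies the second exponent in $\kappa_{\rm stat}$. The statement for $H$ follows from (2.6). □

**Remark 2.8.** For $s\ge3/2$ we have $\kappa_{\rm stat}=\kappa_{\rm comp}$. Theorems 2.5 and 2.7 therefore determine the minimax exponent for every $s\in[1,2]$. For a fixed law with $\nu>2$, Theorem 2.5(3) and Donsker's theorem show that $\sqrt N(\hat H-H)$ converges to an $H$-Brownian bridge. If $f$ is also continuous at zero, the delta method gives $\sqrt N(\hat\alpha-\alpha)\Rightarrow N(0,1/\{4f(0)^2\})$.

## 3. Algorithmic lower bound

Criterion (2.4) calls for a nonconvex search in a growing dimension. We now show that, under a standard hardness assumption, no fast method can match its accuracy when $\kappa_{\rm stat}>\kappa_{\rm comp}$.

A *polynomial-time estimator* is a randomized algorithm that runs in time polynomial in $n$. It may know the covariance, and it may read the responses and any scores it chooses. We count arithmetic operations on real numbers and Gaussian draws, and ignore rounding.

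In the CLWE problem of dimension $k$, one observes independent pairs $(x_i,\vartheta_i)$ with $x_i\sim N(0,I_k)$. Under the *null law*, $\vartheta_i$ is uniform on $[0,2\pi)$ and independent of $x_i$. Under the *planted law*,
$$\vartheta_i=k\langle x_i,w\rangle+g_i\pmod{2\pi},$$
where the $g_i$ are standard normal and the hidden vector $w$ is drawn once, uniformly from the unit sphere.

**Condition 3.1.** No randomized test using polynomial time and polynomially many samples has acceptance probabilities under these two laws that differ by at least $1/10$ for all large $k$.

Bruna, Regev, Song and Tang [13] proved the following, in their notation. If $\beta\in(0,1)$, $\gamma\ge2\sqrt k$, and $\gamma/\beta$ is polynomially bounded, then an efficient CLWE test yields polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP within polynomial factors. Our parameters correspond to $\beta=(2\pi)^{-1/2}$ and $\gamma=k(2\pi)^{-1/2}$.

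**Theorem 3.1.** *Assume Condition 3.1, and let $\kappa>\kappa_{\rm comp}$. No polynomial-time estimator $\check\alpha$ satisfies*
$$\inf_{P\in\mathcal P}P(|\check\alpha-\alpha|\le n^{-\kappa})\ge2/3\quad\text{for all large }n .$$
*This remains true if the covariance is known and $\lambda_j=j^{-a}$.*

**Proof.** Theorem 2.7 excludes $\kappa>1/2$. We may therefore assume that $\kappa>s\nu/(2\nu+2)$. Suppose that such an estimator exists. We construct a CLWE test.

Take $n=k^D$ for a large fixed integer $D$, and set
$$m=\lceil n^{1/(\nu+1)}\rceil,\quad \chi_*=\sqrt m+m^{1/4},\quad \sigma=\frac1{\ell\sqrt n},\quad \omega=\frac{k}{\sigma\chi_*},\quad d=c_0\omega^{-s},$$
where $c_0$ is a small constant. Then $\omega\ge1$ and $d\asymp(m/n)^{s/2}(k\ell)^{-s}$. Choose $D$ so large that $4k^2\le m^{1/4}$ and $n^{-\kappa}<d/10$ for all large $k$.

> **Algorithm 1.** A CLWE test built from an estimator of the intercept.
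>
> **Input:** pairs $(x_i,\vartheta_i)$, $i=1,\dots,n$.
>
> 1. Extend each $x_i$ to $\mathbb R^m$ with fresh standard normal coordinates. Apply one common uniformly random orthogonal matrix, and call the results $x_i'$.
> 2. Draw $\chi$ from the chi distribution with $m$ degrees of freedom, and put $\rho=\chi/\chi_*$. Reject if $|\chi-\sqrt m|>m^{1/4}$. Otherwise draw $x_i''\sim N(0,I_m)$ and $g_i'\sim N(0,1-k^2(1-\rho^2))$, and set
> $$Z_i=\rho x_i'+\sqrt{1-\rho^2}\,x_i'',\qquad \vartheta_i'=\vartheta_i+g_i' .$$
> 3. Let $\mathbf Z$ have rows $Z_i^\top$. Reject if $\|\mathbf Z\|>3\sqrt n$. Otherwise draw a centered Gaussian vector $(y,\bar\theta)\in\mathbb R^n\times\mathbb R^m$ with covariance
> $$\begin{pmatrix}I_n&0\\0&2\sigma^2I_m\end{pmatrix}-\sigma^2\begin{pmatrix}-\mathbf Z\\ I_m\end{pmatrix}\begin{pmatrix}-\mathbf Z\\ I_m\end{pmatrix}^{\!\top}.\tag{3.1}$$
> 4. Draw a uniform sign $\varsigma$, and set
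> $$Y_i=Z_i^\top\bar\theta+y_i+\varsigma d\cos(\omega y_i-\vartheta_i').$$
> 5. Use $Z_i$ as the first $m$ standardized scores of $X_i$. Generate any further scores independently when they are requested, and run $\check\alpha$.
>
> **Output:** accept if $\varsigma\check\alpha>0$.

The algorithm is well defined. In Step 2, $k^2(1-\rho^2)\le4k^2m^{-1/4}\le1$. Matrix (3.1) is positive semidefinite if and only if $\sigma^2\mathbf Z^\top\mathbf Z+\frac12I_m\preceq I_m$, and this holds because $\sigma^2\|\mathbf Z\|^2\le9/\ell^2$. The two early rejections have probability $o(1)$. The running time is polynomial in $k$.

*The null law.* The angles $\omega y_i-\vartheta_i'$ are i.i.d. uniform modulo $2\pi$ and independent of $(\mathbf Z,y,\bar\theta)$. Their cosines are symmetric, so the data given to the estimator are independent of $\varsigma$. The acceptance probability is at most $1/2$.

*The planted law.* The following distributional statements hold up to total variation $o(1)$, which accounts for the early rejections.

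Step 1 turns the hidden vector into a uniform unit vector $w'\in\mathbb R^m$ that is independent of the $x_i'$. Put $G=\chi w'\sim N(0,I_m)$. Given $(\chi,w')$, the vector $x_i'-\rho Z_i$ is $N(0,(1-\rho^2)I_m)$ and independent of $Z_i$. Hence
$$\vartheta_i'=\omega\sigma Z_i^\top G-U_i\pmod{2\pi},$$
where $U_i\sim N(0,2)$, $Z_i\sim N(0,I_m)$ and $G$ are all independent.

Define the unobserved vectors
$$\epsilon^\circ=y-\sigma\mathbf ZG,\qquad \theta=\bar\theta+\sigma G .$$
By (3.1), given $\mathbf Z$ and $(U_i)$, they are independent, with laws $N(0,I_n)$ and $N(0,2\sigma^2I_m)$. These laws do not depend on the conditioning variables. Step 4 now reads
$$Y_i=Z_i^\top\theta+\epsilon_i^\circ+\varsigma d\cos(\omega\epsilon_i^\circ+U_i).$$
Given $(\theta,\varsigma)$, this is a linear model with i.i.d. noise independent of the predictor. By the symmetry of $(\epsilon_i^\circ,U_i)$, the noise has the law of $\varsigma e$, where
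$$e=\zeta+d\cos(\omega\zeta+U),\qquad U\sim N(0,2).$$
With probability tending to one, $\max_j|\theta_j|\le m^{-(\nu+1)/2}$. On that event the slope satisfies Condition 2.3.

It remains to examine the law of $e$. Fix $U$, and put $T(x)=x+d\cos(\omega x+U)$. Then $|T'-1|\le d\omega\le c_0$ and $|T''|\le d\omega^2$. The conditional density of $e$ at $T(x)$ is
$$\varphi(x)+\varphi(x)\{1/T'(x)-1\}.$$
As a function of $T(x)$, the first term has supremum and Lipschitz constant at most $1/2$. The second has supremum at most $Cd\omega$ and Lipschitz constant at most $Cd\omega^2$. Its Hölder seminorm of order $s-1$ is therefore at most $Cd\omega^s=Cc_0$.

For small $c_0$, the density is at most $1$, is at least $1/100$ on $[-2,2]$, and has Hölder seminorm at most $A$. These bounds survive averaging over $U$. The median of $e$ lies in $[-d,d]$, so $e$ minus its median satisfies Condition 2.1.

To locate the median, let $x_0=T^{-1}(0)$. Then $|x_0|\le d$ and $|x_0+d\cos U|\le d^2\omega$. Since $\mathrm E\cos U=\exp(-1)$,
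$$P(e\le0)=\mathrm E\Phi(x_0)\le\tfrac12-\varphi(0)d\{\exp(-1)-d\omega\}+d^3\le\tfrac12-\tfrac d{10}.\tag{3.2}$$
The median of $e$ is thus at least $d/10$. The intercept of the simulated model satisfies $\varsigma\alpha\ge d/10>n^{-\kappa}$.

The test therefore accepts with probability at least $2/3-o(1)$ under the planted law, and at most $1/2$ under the null law. This contradicts Condition 3.1. □

**Remark 3.2.** Under Condition 3.1, Theorems 2.5 and 3.1 show that SLAD has the best polynomial-time exponent. By (1.1), this exponent is smaller than the minimax exponent exactly when $s<\min\{3/2,1+1/\nu\}$. In that range, the bias (2.5) at the bandwidth $\rho\asymp n^{-\nu/(2\nu+2)}$ can be reduced by a power of $n$, but not in polynomial time.

## 4. Applications

### 4.1. Application to regression with many covariates

**Theorem 4.1.** *Let $m=\lceil n^\mu\rceil$ with $0<\mu<1$. Consider $Y=\alpha+Z^\top\theta+\epsilon$, where $Z\sim N(0,\Gamma)$ in $\mathbb R^m$, $A^{-1}I\preceq\Gamma\preceq AI$, $|\alpha|\le A$, $\|\theta\|\le A$, and Condition 2.1 holds.*

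*(1) Up to logarithmic factors, the minimax rate for $\alpha$, and for $H$ in the supremum norm, is*
$$n^{-1/2}+(m/n)^{\max\{s/2,\,3/4\}}.$$
*If $\mu<1/3$, the reflection estimator satisfies $\|\hat H-H_N\|_\infty=o_p(n^{-1/2})$.*

*(2) SLAD attains $n^{-1/2}+(m/n)^{s/2}$. Under Condition 3.1, no polynomial-time estimator of $\alpha$ improves this rate by a power of $n$.*

**Proof.** Use the covariates themselves as scores. Lemma 2.3 with $R=0$ and (2.5) give the SLAD rate, as in Theorem 2.5(1).

For the reflection estimator, take $l_*=0$, $M=m$ and $r_0=\sqrt{m/n}$. Lemmas 2.3 and 2.4 give
$$\|\hat H-H_N\|_\infty=O_p\big(\ell^{3/2}(m/n)^{3/4}\big).$$
The better of the two estimators attains the rate in (1).

For the lower bound, use Lemma 2.6 with $M=m$ and $\tau=\sqrt{m/n}$, together with the two-point argument in Theorem 2.7. The proof of Theorem 3.1 applies with the present $m$. It uses only that $m\le n$ grows as a power of $n$, and that the simulated slope belongs to the class with probability tending to one. □

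For $s\le3/2$, the exponent in the classical condition $m^3\ll n$ is thus the exact information-theoretic threshold for root-$n$ estimation of the intercept.

### 4.2. Application to heteroscedastic errors

Let $\mathcal P_{\rm het}$ be defined like $\mathcal P$, with two changes. The covariance is known, with $\lambda_j=j^{-a}$. Independence is dropped, and the other requirements of Condition 2.1 are imposed on the conditional law of $\epsilon$ given $X$.

**Theorem 4.2.** *Under Condition 3.1, the conclusion of Theorem 3.1 holds for the slope coefficient $\gamma_1$ over $\mathcal P_{\rm het}$. Conversely, if $\nu>3$ or $s=1$, a polynomial-time SLAD procedure estimates $\gamma_1$ with error $O_p(n^{-\kappa_{\rm comp}})$ over $\mathcal P_{\rm het}$.*

**Proof.** *Lower bound.* Exponents above $1/2$ are excluded by taking Cauchy errors and $\gamma_1\in\{0,2n^{-1/2}/\ell\}$. For the remaining exponents, run Algorithm 1 with $Z_i$ supplying scores $2,\dots,m+1$. Generate the first standardized score $Z_i^*$ independently.

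Let $F_\pm$ be the distribution functions of $\pm e$, and put
$$F_u=\tfrac{1+u}2F_++\tfrac{1-u}2F_-,\qquad -1\le u\le1 .$$
By (3.2), for $|t|\le d/20$ we have $F_+(t)\le1/2-d/20$ and $F_-(t)\ge1/2+d/20$. So there is a unique $u(t)\in[-1,1]$ with $F_{u(t)}(t)=1/2$.

Put $t_i=\varsigma dZ_i^*/(20\ell)$. All these values lie in $[-d/20,d/20]$ with probability tending to one. In the formula for $Y_i$, replace $\varsigma$ by conditionally independent signs with means $u(t_i)$. The function $u$ is a ratio of one-dimensional integrals, with denominator at least $d/10$. It can be computed within $n^{-2}$ in polynomial time, which changes the sample law by $O(1/n)$.

Under the null law, the data are still independent of $\varsigma$. Under the planted law, they are within $o(1)$ of a mixture of laws in $\mathcal P_{\rm het}$, with $\alpha=0$ and $\gamma_1=\varsigma d/(20\ell)$. The conditional error distribution function is $F_{u(t_i)}(t_i+\cdot)$, completed by $\Phi$ when $|Z_i^*|>\ell$. For large $D$, we have $n^{-\kappa}<d/(20\ell)$. The sign of the estimate then gives a CLWE test as before.

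*Upper bound.* Take $m=\lceil n^{1/(\nu+1)}\rceil$ and $h=\sqrt{m/n}$. For $s=1$, Lemma 2.3 proves the claim.

Now let $s>1$ and $\nu>3$. Put $M=\lceil n^{1/\nu}\rceil$, $V=(1,Z_1,\dots,Z_M)^\top$ and $v^*=(\alpha,\theta_1,\dots,\theta_M)^\top$. Extend $v_N$ by zeros. Then $\delta=v_N-v^*$ has norm $O_p(h)$, and $\mathrm ER_M^2\le C/n$. Take one Newton step for the SLAD loss, $\hat v=v_N+\hat J^{-1}\hat g$, where
$$\hat g=\frac1N\sum_{i\in I_3}L_h'(Y_i-V_i^\top v_N)V_i,\qquad \hat J=\frac1N\sum_{i\in I_1}L_h''(Y_i-V_i^\top v_N)V_iV_i^\top .$$

Condition on $I_2$. Put $J=2\mathrm E[f(0\mid X)VV^\top]\succeq(2/A)I$ and $W=V^\top\delta-R_M+h\zeta$. Then
$$\mathrm E\hat g=\mathrm E[\{1-2F(W\mid X)\}V],\qquad \mathrm E\hat J=2\mathrm E[f(W\mid X)VV^\top].$$
Both $W$ and every linear form in $V$ are normal. The Hölder condition therefore gives
$$\|\mathrm E\hat g+J\delta\|=O_p(h^s+n^{-1/2}),\qquad \|\mathrm E\hat J-J\|=O_p(h^{s-1}).$$

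We use Rudelson's inequality [24, Theorem 5.48]. For i.i.d. vectors $z_i$ with second-moment matrix $\Omega$, the expected operator-norm error of $N^{-1}\sum z_iz_i^\top$ is at most $\max(\|\Omega\|^{1/2}x,x^2)$, where $x^2=C\,\mathrm E\max_i\|z_i\|^2\log N/N$. Here $\mathrm E\max_i\|z_i\|^2\le CM\ell/h$, so
$$\|\hat J-\mathrm E\hat J\|=O_p\big(\ell\sqrt{M/(nh)}\big)=o_p(1).$$
It follows that $\|\hat J^{-1}\|=O_p(1)$. Finally,
$$\hat v-v^*=\hat J^{-1}\big\{(\hat J-J)\delta+(\mathrm E\hat g+J\delta)+(\hat g-\mathrm E\hat g)\big\}.$$
Because $\nu>3$, we have $hM\ell^2\to0$. The first two terms thus have norm $O_p(h^s+n^{-1/2})$. Any fixed coordinate of the third is $O_p(n^{-1/2})$, since $\hat g$ is independent of $\hat J$ and $\mathrm{Cov}(\hat g)\preceq I/N$. As $\theta_1=\gamma_1$, the proof is complete. □

## 5. Concluding Remarks

For Gaussian predictors and independent errors, we have found the minimax exponent for the conditional median at the mean curve. Under the CLWE assumption, we have also found the best polynomial-time exponent. SLAD attains the second exponent for every $s\in[1,2]$. It attains the first exactly when $s\ge\min\{3/2,1+1/\nu\}$.

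The results have four limitations: (i) logarithmic factors in the minimax rate are not determined; (ii) the reflection argument uses the fact that all projections of a Gaussian predictor have the same shape, and we make no claim for general designs; (iii) the least favorable error laws depend on $n$, as is usual in minimax theory; and (iv) the computational lower bounds depend on Condition 3.1. Under heteroscedasticity of unknown form, it remains open whether unlimited computation can improve on the polynomial-time exponent in Theorem 4.2.
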